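# A short proof that continuous lunches are free, plus an algorithm that beats random search

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of the continuous free-lunch theorem of Auger and Teytaud: no random fitness on $[0,1]$ makes all optimization algorithms equivalent.

We compare random search on $[0,1]$ with random search on a randomly chosen segment. On each individual fitness function, the second algorithm is strictly less likely to obtain its first two values on opposite sides of the median. Averaging over functions finishes the proof. Apart from this averaging, only the inequality $p(1-p)\le 1/4$ and the definition of the Lebesgue measure are used.

As a separate application, we design one algorithm that outperforms random search on every measurable function that is not almost everywhere constant.

**Key words:** No-Free-Lunch, Continuous Optimization, Random Fields, Random Search.

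## 1 Introduction

A black-box search heuristic learns about its objective function only by evaluating it. On a finite domain, the No-Free-Lunch (NFL) theorem of Wolpert and Macready [10] limits the comparison of such heuristics: when the function is drawn uniformly, all non-repeating heuristics observe the same distribution of values.

Auger and Teytaud [2] study infinite domains. Their main result [2, Theorem 4.1] is that no measurable random field on $[0,1]$ with a constant proper median has this property. They argue that NFL would produce a continuum of independent Bernoulli variables. They then exclude such a family by a variance lemma and Lebesgue's density theorem.

Alabert et al. [1] point out a gap in that argument, concerning the separation between the randomness of the function and that of the algorithm, and they propose a simpler approach. Following Crum [3], they use Plancherel's theorem to show that a measurable second-order process satisfying NFL is constant [1, Theorem 3.9]. They also exclude independent families by the classical computation of the second moment of an indefinite integral [1, Theorem 3.5]; see also [5]. In other formalizations, NFL does extend to the continuum [8, 6]. Vose [9] explains the difference by showing that a permutation-closed set of Borel functions contains only almost everywhere constant functions. His statement concerns sets of functions and not distributions.

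The proofs in [1, 2] first translate NFL into a property of the joint laws of the random field, and then analyze the field. However, neither stage is needed. Two fixed algorithms can be told apart on each function separately, and the difference always has the same sign, so no distribution of functions can cancel it. We keep three ingredients of [2]: thresholding at the median, comparison with random search, and rational segments. The difference between our two algorithms is an average of squares, and these squares also underlie the second-moment argument of [1, 5]. Our contribution is to realize that average directly as a comparison of two algorithms on a single function.

Section 2 recalls the definitions. Section 3 contains the whole proof. Section 4, which the proof does not need, presents an algorithm that beats random search and applies it to a question of Alabert et al.

## 2 Preliminaries on continuous lunches

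In this section, we recall from [2] (i) the notion of random fitness and (ii) the NFL property.

### 2.1 Random fitness functions

Let $(\Omega,\mathfrak A,\mathbb P)$ be a probability space and $\mu$ the Lebesgue measure on $[0,1]$. A *measurable process* is a jointly measurable map $f:\Omega\times[0,1]\to\mathbb R$. Joint measurability is a standing assumption in [2].¹ We write $f_\omega$ for the function $f(\omega,\cdot)$ and $f(x)$ for the random variable $f(\cdot,x)$.

**Definition 2.1** (Random fitness)**.** *A random fitness is a measurable process $f$ for which some constant $M$ is a proper median of every $f_\omega$, that is,*

$$\mu(\{f_\omega>M\})=\mu(\{f_\omega<M\})=\tfrac12 .$$

A *rational segment* is an interval $[u,v]\subset[0,1]$ with rational endpoints $u<v$. By definition, $\mu(S)$ is the infimum of the total lengths of countable covers of $S$ by intervals. Rational segments give the same infimum: enlarge the $j$-th interval by at most $\varepsilon2^{-j}$ and intersect it with $[0,1]$.

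¹ We use the product of $\mathfrak A$ with the Borel σ-algebra. The proofs also apply to its completion. Indeed, each iterate of our randomized algorithms has a density, so changing $f$ on a null set of $\Omega\times[0,1]$ almost surely does not change what they observe.

### 2.2 No-Free-Lunch definition

As in [2], algorithms may be deterministic or randomized, and they never evaluate a point twice. The random seed is independent of $\omega$. We write $Q$ for probability over the seed alone, and $\Pr=\mathbb P\otimes Q$. If $x_1,\dots,x_m$ are the first iterates of an algorithm $a$, its observations are

$$Y(f,m,a)=\langle f(x_1),\dots,f(x_m)\rangle .$$

By Fubini's theorem, the distribution of this vector is the average of its distributions on the individual functions. For every Borel set $B\subset\mathbb R^m$,

$$\Pr\big(Y(f,m,a)\in B\big)=\int_\Omega Q\big(Y(f_\omega,m,a)\in B\big)\,d\mathbb P(\omega). \tag{1}$$

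**Definition 2.2** (NFL property)**.** *For a random fitness $f$, the property $\mathcal{GNFL}([0,1],f)$ states that, for each $m$, the distribution of $Y(f,m,a)$ does not depend on the algorithm $a$.*

*Random search* on a segment draws its iterates independently and uniformly from that segment. Here and in Section 4, the seeds that lead to a repeated point form a null set, which we discard.

## 3 Continuous free-lunch in two evaluations

In this section, we prove the theorem of Auger and Teytaud. List the rational segments as $I_1,I_2,\dots$ and consider two algorithms:

- $a$ is random search on $[0,1]$;
- $b$ draws one index $k\ge1$, with probability $2^{-k}$, and then runs random search on $I_k$.

**Theorem 3.1** (Continuous free-lunch)**.** *For every random fitness $f$, the vectors $Y(f,2,a)$ and $Y(f,2,b)$ have different distributions. In particular, $\mathcal{GNFL}([0,1],f)$ fails.*

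The proof uses Lemma 3.2, which is established right after it.

*Proof of Theorem 3.1.* Consider the event $f(x_1)>M\ge f(x_2)$.

**Step 1: one function.** Fix $\omega$ and let $S=\{f_\omega>M\}$, so that $\mu(S)=\frac12$. Put $p_k=\mu(S\cap I_k)/\mu(I_k)$. The event says that $x_1\in S$ and $x_2\notin S$. Its probability over the seed is therefore

$$\frac14\quad\text{for }a,\qquad\qquad \sum_{k\ge1}2^{-k}\,p_k(1-p_k)\quad\text{for }b .$$

We have $p_k(1-p_k)\le\frac14$, with equality only when $p_k=\frac12$. By Lemma 3.2, some $p_k$ exceeds $\frac12$. Hence the sum is strictly less than $\frac14$.

**Step 2: averaging.** Step 1 holds for every $\omega$. By Eq. 1, the event has probability exactly $\frac14$ for $a$ and strictly less than $\frac14$ for $b$. □

The lemma is a textbook fact (see [4, §16]).

**Lemma 3.2** (No evenly spread set)**.** *If $S\subset[0,1]$ has measure $s$ with $0<s<1$, then $\mu(S\cap I)>s\,\mu(I)$ for some rational segment $I$.*

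*Proof.* Since $s<1$, we can cover $S$ by rational segments $J_j$ of total length less than $1$. If none of them satisfied the inequality, we would get

$$s\le\sum_j\mu(S\cap J_j)\le s\sum_j\mu(J_j)<s .\qquad\square$$

This completes the proof of [2, Theorem 4.1]. The same argument applies to $[0,1]^d$, with rational boxes in place of segments. The theorem also remains true if only deterministic algorithms are admitted, as in [1].

**Corollary 3.3** (Deterministic algorithms)**.** *For every random fitness $f$, there are two deterministic algorithms whose first two observations have different joint distributions.*

*Proof.* Otherwise, $\mathbb P(f(x)>M\ge f(y))$ would have the same value $q$ for all $x\ne y$. The iterates of $a$ and $b$ depend only on the seed. Integrating first over $\omega$ and then over the seed, both would give probability $q$ to the event $f(x_1)>M\ge f(x_2)$. This contradicts Step 2. □

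## 4 The design of an algorithm that beats random search

Algorithm $b$ differs from random search because it tends to place its points close together. For minimization, it pays to keep them apart.

### 4.1 A tabu algorithm

Define an algorithm $\tau$ as follows:

- draw $n\ge2$ with probability $2^{1-n}$, and cut $[0,1]$ into $n$ cells of equal length;
- draw $x_1$ uniformly in $[0,1]$, and then $x_2$ uniformly outside the cell of $x_1$;
- continue with random search on $[0,1]$.

The principle is known. Stratified sampling is at least as good as independent sampling [11], and on finite domains it is better to sample without replacement [7]. Drawing the number of cells at random makes the gain strict on all non-trivial functions at once. We write $\min Y$ for the smallest entry of $Y$.

**Theorem 4.1** (A free lunch on every function)**.** *For every measurable $f_0:[0,1]\to\mathbb R$, every $m\ge2$ and every $t\in\mathbb R$,*

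$$Q\big(\min Y(f_0,m,\tau)>t\big)\le Q\big(\min Y(f_0,m,a)>t\big).$$

*The inequality is strict whenever $0<\mu(\{f_0>t\})<1$.*

*Proof.* Let $S=\{f_0>t\}$ and $s=\mu(S)$. Algorithm $a$ puts both $x_1$ and $x_2$ in $S$ with probability $s^2$. Given $n$, let $s_i$ be the proportion of the $i$-th cell occupied by $S$, so that $\sum_i s_i=ns$. Algorithm $\tau$ then puts both points in $S$ with probability

$$\frac{\sum_{i\ne j}s_is_j}{n(n-1)}=\frac{n^2s^2-\sum_i s_i^2}{n(n-1)}=s^2-\frac{\sum_i(s_i-s)^2}{n(n-1)}\le s^2. \tag{2}$$

Every rational segment is a union of cells for some $n$. If $0<s<1$, Lemma 3.2 therefore gives an $n$ and a cell with $s_i>s$, and Eq. 2 is strict for this $n$. Now average over $n$. For both algorithms, each later iterate multiplies the probability by $s$. □

### 4.2 Application to NFL for the best observed value

Alabert et al. [1, Section 4] ask what becomes of their theorem when NFL is assumed only for the performance measure $\min Y$. Their conclusion still holds, with no assumption on medians or moments.

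**Corollary 4.2.** *Let $f$ be a measurable process. Assume that, for $m=1$ and for $m=2$, the distribution of $\min Y(f,m,\cdot)$ is the same for all deterministic algorithms. Then $\mathbb P(f(x)=f(y))=1$ for all $x,y\in[0,1]$.*

*Proof.* Fix $t$. By assumption, the numbers

$$u=\mathbb P(f(x)>t)\qquad\text{and}\qquad v=\mathbb P(f(x)>t,\ f(y)>t)$$

do not depend on the points $x\ne y$. Integrating first over $\omega$, both $a$ and $\tau$ give probability $v$ to the event $\min Y(f,2,\cdot)>t$. By Eq. 1 and Theorem 4.1, the variable $s(\omega)=\mu(\{f_\omega>t\})$ is then almost surely $0$ or $1$. Eq. 1 applied to $a$ gives

$$v=\mathbb E(s^2)=\mathbb E(s)=u .$$

Thus $\mathbb P(f(x)>t\ge f(y))=u-v=0$ for all $x\ne y$. Taking the union over rational $t$ yields $\mathbb P(f(x)>f(y))=0$, and the result follows by symmetry. □

## 5 Conclusion

We have proved the continuous free-lunch theorem of [2], under its original hypotheses, by computing the probability of one event for two algorithms. The algorithms are explicit and do not depend on the random fitness. The randomness of the function enters only in the final average, so the difficulty raised in [1] does not arise. Table 1 compares this proof with the earlier routes.

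| Route | First derived from NFL | Further tools, besides Fubini's theorem |
|---|---|---|
| [2, Theorem 4.1] | independence of the thresholded values | variance lemma, Lebesgue's density theorem |
| [1, Theorem 3.9] | constant covariance | Plancherel's theorem, dominated convergence |
| Second-moment argument, as in [1, Theorem 3.5] | zero covariance of the thresholded values | variance of an indefinite integral, a common null set for all endpoints, recovery of a function from its integral |
| Theorem 3.1 | nothing | $p(1-p)\le\frac14$, definition of $\mu$ |

Table 1: Routes to the continuous free-lunch theorem.

Theorem 4.1 also suggests why finite and continuous domains differ. On a finite domain, forbidding repeated points removes the waste of sampling with replacement. On $[0,1]$, random search never repeats a point, but it may still revisit a cell of any grid, and avoiding this is a free lunch. The gain can be arbitrarily small on rapidly oscillating functions, and we make no claim about its practical size.
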